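# Stability of the Neural Tangent Kernel of Very Deep ReLU Residual Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Kernel analyses of residual networks (ResNets) require the neural tangent kernel (NTK) to stay nearly constant during training. Tirer, Bruna and Giryes established this at fixed depth for activations with a Lipschitz derivative, a class that excludes ReLU. We prove stability for a class that includes ReLU, and for depth far exceeding the width. Let the network have width $n$ and $L$ blocks of weight $\alpha$, with $\alpha^2L$ bounded. If $n$ exceeds a power of $\log L$, gradient descent converges geometrically, and the empirical NTK moves by at most $n^{-1/2}\operatorname{polylog}(nL)$ over all iterations. For pairwise non-collinear inputs, the same bound holds for the distance to the infinite-width kernel. For this distance, the exponent $1/2$ is optimal at every admissible depth.

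## 1 Introduction

Skip connections make it possible to train very deep networks, particularly when each residual block is attenuated by a factor $\alpha$. The scale $\alpha\asymp L^{-1/2}$ is distinguished. At this scale the signals stay bounded, while the combined nonlinear effect of the blocks does not vanish (Zhang et al., 2019; Hayou et al., 2021).

The NTK (Jacot et al., 2018) describes what a wide network learns, provided that the empirical kernel is stable during training. Tirer, Bruna and Giryes (2020) proved a stability theorem for a ResNet and used the kernel to study the smoothness of its interpolants. Their comparison concerns ReLU, which their theorem does not cover. Their constants also contain powers of $(1+C\alpha)^L$, which grow exponentially in $\sqrt L$ at the distinguished scale.

**Contribution.** We remove both restrictions. Theorem 4 covers ReLU, every $\alpha=O(L^{-1/2})$, and depths up to $\exp(n^{c})$ for an absolute $c>0$. It gives kernel drift $n^{-1/2}\operatorname{polylog}(nL)$, uniformly in time. The closest results we know for ReLU ResNets give the exponent $1/12$ at fixed depth (Lai et al., 2023), or convergence of the loss at width of order $L^7$ (Zhang et al., 2019).

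The proof has two parts. A chaining argument over depth controls perturbations that may depend on all the weights. A Gaussian change of measure, applied at logarithmically many scales, then transfers concentration from the initial network to the trained one.

## 2 Background and Related Work

Fix a finite set $\mathcal X\subset\mathbb R^d\setminus\{0\}$ with labels $\mathcal Y$. Let $\mathbf e_t=f(\mathcal X;\theta_t)-\mathcal Y$, and let $J_t$ be the Jacobian of $f(\mathcal X;\cdot)$ at $\theta_t$. Gradient descent on the squared loss and the empirical NTK are

$$\theta_{t+1}=\theta_t-\eta J_t^\top\mathbf e_t,\qquad \hat\Theta_t=J_tJ_t^\top .$$

Following Lee et al. (2019), the theorem of Tirer et al. asserts geometric decay of $\mathbf e_t$, a bounded parameter path, and kernel drift $O(n^{-1/2})$. For smooth activations, the neural tangent hierarchy gives drift of order $1/n$, up to logarithms and factors depending on time and depth (Huang and Yau, 2020; Li et al., 2020).

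For ReLU, one must control changes of the activation pattern. Worst-case counting in deep networks leads to the exponent $1/6$ (Allen-Zhu et al., 2019; see also Zhou et al., 2026). Lai et al. (2023) obtain kernel error $n^{-1/12}\sqrt{\log n}$ for fixed-depth ResNets under gradient flow. Their bound is uniform over the sphere, whereas ours concerns a finite set of inputs.

Frei et al. (2019) obtain logarithmic dependence on depth for $\alpha=O(1/L)$. For the model below, that scaling makes the kernel linear as $L\to\infty$. Zhang et al. (2019) treat a related ReLU model with $\alpha=O(1/(\sqrt L\log n))$ and width $\Omega(L^7)$.

Joint width and depth limits are known at initialization (Hayou and Yang, 2023). They are also known for boundedly many training steps in feature-learning regimes (Chaintron et al., 2026; Zhang and Hayou, 2026). The last of these works uses $\alpha=L^{-1/2}$ and linear blocks.

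Several of our tools have precedents. Zhang et al. (2019) bound products of residual blocks at initialization by conditioning and nets. Uniform control of perturbed stochastic flows by chaining is in the spirit of Davie (2007). Absorbing a displacement into a predictable Gaussian shift is the idea behind the Föllmer drift (see Lehec, 2013). Asadi et al. (2018) combine information bounds with chaining.

## 3 NTK for Very Deep ResNets

We consider the model

$$h^0=\frac{Ux}{\sqrt{nd}},\qquad g^\ell=W^\ell h^{\ell-1},\qquad h^\ell=h^{\ell-1}+\frac\alpha nV^\ell\phi(g^\ell),\qquad f(x;\theta)=a\cdot h^L. \tag{1}$$

Here $U\in\mathbb R^{n\times d}$, $W^\ell,V^\ell\in\mathbb R^{n\times n}$ and $a\in\mathbb R^n$. All entries start as independent standard Gaussians, and all are trained. We write $\theta=(\omega,a)$ with $\omega=(U,W,V)$.

This is the model of Tirer et al. with the hidden states divided by $\sqrt n$. Their factors $\sigma_v,\sigma_w$ can be absorbed into $\phi$, the labels and the step size.

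Throughout we assume:

- $\phi(z)=\int_0^z\phi'$, where $|\phi'|\le1$ and $\phi'$ is 1-Lipschitz on each of $(-\infty,0)$ and $(0,\infty)$.
- $\alpha^2L\le\tau$ for a constant $\tau$.

After a constant is moved into $\alpha$, this includes ReLU, leaky ReLU and every activation allowed by Tirer et al. Gradients are computed by backpropagation, with any fixed $\phi'(0)\in[-1,1]$. The chain rule holds almost everywhere along each segment in parameter space, because a Lipschitz function has derivative zero almost everywhere on its zero set.

For a kernel $K$, let $T(K)$ and $\dot T(K)$ be the kernels $\mathbb E\,\phi(u_x)\phi(u_{x'})$ and $\mathbb E\,\phi'(u_x)\phi'(u_{x'})$, where $u\sim\mathcal N(0,K)$. The limiting NTK of Tirer et al. is $\Theta=\Theta^L$, where $K^0=x\cdot x'/d$, $\Theta^0=2K^0$, and entrywise

$$K^\ell=K^{\ell-1}+\alpha^2T(K^{\ell-1}),\qquad \Theta^\ell=\Theta^{\ell-1}+\alpha^2\big(\dot T(K^{\ell-1})\Theta^{\ell-1}+2T(K^{\ell-1})\big). \tag{2}$$

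**Conventions.** Put $\Lambda=\log(nL)$. Constants $C,N$ may depend on the data, on $\tau$, and on the parameters $\lambda,\eta,\delta$ below, but never on $n,L,\alpha$. We write $A\lesssim B$ if $A\le\Lambda^{\gamma'}B$ for an absolute $\gamma'$.

We set $\Gamma=\Lambda^{\gamma_0}$, where the absolute constant $\gamma_0$ is chosen last. No exponent hidden in $\lesssim$ depends on $\gamma_0$. We assume $n\ge\max(N,\Gamma^{100})$, with $N$ large enough that constants can be absorbed into $\Lambda$.

**Theorem 1 (NTK at initialization).** *For $\delta>0$, with probability at least $1-\delta$,*

$$\frac1{C\sqrt n}\le\|\hat\Theta_0-\Theta\|_F\lesssim n^{-1/4}.$$

*If no two inputs are collinear, the upper bound improves to $\lesssim n^{-1/2}$.*

The stability theorem rests on two lemmas. To state them, let

$$\mathcal J_x^\ell(\omega)=\sqrt n\,\partial_\omega h_x^\ell,\qquad \psi_x(\omega)=\nabla_\omega f(x;\omega,a)=\mathcal J_x^{L\top}a/\sqrt n,$$

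where $a$ is the initial readout. For a vector $v$, let $[v]_s$ be the root mean square of its $s$ largest entries in absolute value, padding with zeros if necessary. For a perturbation $r$ of $\omega$, let $\operatorname{rows}(r)\in\mathbb R^{nL}$ list the norms of the rows of its $W$-blocks.

We use scales $\epsilon\in[\epsilon_*,1/\Gamma]$, and put

$$\epsilon_*=\Gamma^{20}\Big(\frac1n+\frac1{\sqrt{nL}}\Big),\qquad q=\frac{\Gamma^3}\epsilon,\qquad \kappa=\Big\lceil\frac{\sqrt{\epsilon L}}\Gamma\Big\rceil .$$

In particular $\Gamma^4\le q\le\Gamma^{-17}\min(n,\epsilon nL)$. The admissible perturbations form the convex set

$$\mathcal R_\epsilon=\Big\{r:\ \|r\|\le\Gamma\sqrt\epsilon,\quad [\operatorname{rows}(r)]_{n\kappa}\le\Gamma/\sqrt{nL}\Big\}.$$

**Lemma 2 (Arbitrary admissible perturbations).** *Outside an event of probability $e^{-q}$, the following hold for all $r\in\mathcal R_\epsilon$, all $\tilde a$ with $\|\tilde a-a\|\le\sqrt\Gamma$, and all inputs and layers.*

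*(a) At $\omega$, we have $1/C\le\|h^\ell\|\le C$ and $\|\mathcal J^\ell\|,\|\psi\|\le C$. Moreover,*

$$\|\mathcal J^\ell(\omega+r)\|\lesssim1,\qquad \sqrt n\,\|h^\ell(\omega+r)-h^\ell(\omega)\|+\|g^\ell(\omega+r)-g^\ell(\omega)\|\lesssim\|r\|.$$

*(b) $\|\psi_x(\omega+r)-\psi_x(\omega)\|\le\sqrt\epsilon$.*

*(c) $[\operatorname{rows}(\nabla_\omega f(x;\omega+r,\tilde a))]_{n\kappa}\lesssim\sqrt{\Gamma/(nL)}$.*

*(d) The values of $\psi_x\cdot\psi_{x'}$ at $\omega+r$ and at $\omega$ differ by at most $C\min(\sqrt\epsilon,\epsilon\sqrt L)$.*

For a pair of inputs, put $\hat K^\ell=h_x^\ell\cdot h_{x'}^\ell$, $M^\ell=\mathcal J_x^\ell\mathcal J_{x'}^{\ell\top}$ and $m^\ell=\operatorname{tr}M^\ell/n$. Note that $m^0=K^0$. We call the following functions of $(\omega,a)$ the *defects*:

$$\begin{aligned}\mathsf H&=\psi_x\cdot\psi_{x'}-m^L,\\ \mathsf N^\ell&=m^\ell-m^0-\alpha^2\sum_{i=1}^{\ell}\Big(\dot T(\hat K^{i-1})(m^{i-1}+\hat K^{i-1})+\frac1n\phi(g_x^i)\cdot\phi(g_{x'}^i)\Big).\end{aligned}\tag{3}$$

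**Lemma 3 (Gaussian perturbations).** *Let $\omega,\omega'$ be jointly Gaussian, each standard, with cross-covariance $(1-\epsilon^2)I$. Let $a$ be an independent standard Gaussian. Outside an event of probability $e^{-q}$, for every input $x$ and every defect $\mathsf Q$,*

$$\|\psi_x(\omega)-\psi_x(\omega')\|\lesssim\sqrt\epsilon,\qquad |\mathsf Q(\omega)-\mathsf Q(\omega')|\lesssim\Gamma^{3/2}/\sqrt n .$$

Theorem 1 and both lemmas are proved in the appendices.

**Theorem 4 (Stability of the NTK during training).** *There is an absolute constant $\gamma$ with the following property. Suppose that*

$$\lambda_{\min}(\Theta)\ge\lambda>0,\qquad 0<\eta\le\frac2{\lambda+\lambda_{\max}(\Theta)},$$

*and let $\delta>0$. There are $C,N$, depending only on the data and on $\tau,\lambda,\eta,\delta$, such that if $n\ge\max(N,\log^\gamma(nL))$, then with probability at least $1-\delta$,*

$$\begin{aligned}&\|\mathbf e_t\|\le C(1-\eta\lambda/2)^t\quad\text{for all }t,\\ &\sum_{t\ge0}\|\theta_{t+1}-\theta_t\|\le C,\\ &\sup_{t\ge0}\|\hat\Theta_t-\hat\Theta_0\|_F\le\frac{\log^\gamma(nL)}{\sqrt n}.\end{aligned}\tag{4}$$

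*If no two inputs are collinear, then also*

$$\frac1{C\sqrt n}\le\sup_{t\ge0}\|\hat\Theta_t-\Theta\|_F\le\frac{\log^\gamma(nL)}{\sqrt n}. \tag{5}$$

The spectral hypotheses can be met with $\lambda,\eta$ independent of depth. Take ReLU, pairwise non-collinear inputs, and $\alpha^2L\ge\tau_0>0$. By (2), $\lambda_{\max}(\Theta)\le C$ and $\Theta\succeq\alpha^2\sum_{\ell<L}T(K^\ell)$. All $K^\ell$ lie in the compact set $\{K^0\preceq K\preceq CI\}$, whose members are Gram matrices of pairwise non-collinear vectors. On this set $T(K)\succ0$, because ReLU ridge functions with distinct kink hyperplanes are linearly independent. Compactness gives a uniform $\lambda$.

The optimality in (5) concerns the distance to $\Theta$. We prove no lower bound on the drift in (4). For smooth activations at fixed depth, the drift bounds cited in Section 2 are smaller than ours.

## 4 Comparing the Trained Network with Gaussian Networks

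We now prove Theorem 4, using the following form of the Cameron–Martin formula.

**Lemma 5.** *Let $Z_j\sim\mathcal N(0,\sigma_j^2I)$ be a finite independent sequence. Let $d_j$ be functions of the earlier variables, with $\sum_j\|d_j\|^2/\sigma_j^2\le H$ for a constant $H$. For every Borel set $B$,*

$$\mathbb P\big((Z_j+d_j)_j\in B\big)\le e^{H/2}\,\mathbb P\big((Z_j)_j\in B\big)^{1/2}.$$

*Proof.* Under the density $E=\exp\big(-\sum_j(d_j\cdot Z_j+\|d_j\|^2/2)/\sigma_j^2\big)$, the shifted sequence has the original law of $(Z_j)$. Successive conditioning gives $\mathbb EE^{-1}\le e^H$. Apply Cauchy–Schwarz. ∎

### 4.1 Convergence

Put $\epsilon_0=1/\Gamma$. We work on the events of Theorem 1 and of Lemma 2 at scale $\epsilon_0$. We may also assume $\|\mathbf e_0\|\le C$, since given $\omega$ each initial output is Gaussian with variance $\|h^L\|^2$.

On the convex set

$$\mathcal C=\{(\omega+r,\tilde a):r\in\mathcal R_{\epsilon_0},\ \|\tilde a-a\|\le\sqrt\Gamma\},$$

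Lemma 2(a,b) gives $\|\nabla_\theta f(\theta)-\nabla_\theta f(\theta_0)\|\le2\Gamma^{-1/2}$.

Suppose that up to time $t$ the iterates lie in $\mathcal C$ and the residual contracts by the factor $1-\eta\lambda/2$ at each step. Then the path up to time $t+1$ has length at most $C$. By Lemma 2(c), its displacement has row seminorm $\lesssim\sqrt{\Gamma/(nL)}$. Hence $\theta_{t+1}\in\mathcal C$.

If $\bar J_t$ is the average Jacobian on the segment $[\theta_t,\theta_{t+1}]$, then

$$\mathbf e_{t+1}=(I-\eta\bar J_tJ_t^\top)\mathbf e_t,\qquad \|\bar J_tJ_t^\top-\Theta\|\le C\Gamma^{-1/2}+\|\hat\Theta_0-\Theta\|\le\lambda/2 .$$

Since $\|I-\eta\Theta\|\le1-\eta\lambda$, the induction closes. This proves the first two lines of (4).

### 4.2 A hierarchy of approximate trajectories

Write $\theta_t=(\omega+u_t,a_t)$ and $\chi_{t,x}=-\eta\,\mathbf e_t(x)$. Then

$$u_t=\sum_{t'<t}\sum_x\chi_{t',x}\nabla_\omega f(x;\theta_{t'}),\qquad\|\chi\|_1\le C.$$

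The coefficients decay geometrically. Hence there is a deterministic family $\mathcal G$ of at most $e^{C\Lambda^2}$ sequences, one of which is within $(nL)^{-2}$ of $\chi$ in $\ell_1$. Its members have $\ell_1$-norm at most $C$ and vanish from time $t_*=\lceil C\Lambda\rceil$ on.

Let $\epsilon_k=2^{-k}\epsilon_0$, and choose $k_*\le2\Lambda$ with $\epsilon_*\le\epsilon_{k_*}<2\epsilon_*$. On an enlarged probability space, write

$$\omega=Z_0+\dots+Z_{k_*+1}$$

with independent centered isotropic Gaussians, such that $\sum_{j>k}Z_j$ has covariance $\epsilon_k^2I$ for $0\le k\le k_*$. Thus $Z_j$ has covariance $3\epsilon_j^2I$ for $1\le j\le k_*$.

Take further independent $Z_k'\sim\mathcal N(0,\epsilon_k^2I)$ and put $\omega^{(k)}=Z_0+\dots+Z_k+Z_k'$. The pair $(\omega,\omega^{(k)})$ has the law in Lemma 3 with $\epsilon=\epsilon_k$.

For each fixed $\bar\chi\in\mathcal G$, define $u_{t,0}=0$ and

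$$X_{t,k}=\omega+u_{t,k},\qquad Y_{t,k}=\omega^{(k)}+u_{t,k},\qquad u_{t,k+1}=\sum_{t'<t}\sum_x\bar\chi_{t',x}\,\psi_x(Y_{t',k}).$$

These do not depend on $t$ once $t\ge t_*$. Reveal the variables in the order $a,Z_0,Z_0',Z_1,Z_1',\dots$. Then $u_{t,j}$ is known before $Z_j$.

Call a triple $(a,X,Y)$ *$k$-good* if, at scale $\epsilon_k$, the conclusions of Lemma 2 hold at both $X$ and $Y$, and those of Lemma 3 hold for the pair. The triple $(a,\omega,\omega^{(k)})$ fails to be $k$-good with probability at most $3e^{-\Gamma^3/\epsilon_k}$.

Fix $t$. Set $d_j=u_{t,j}-u_{t,j-1}$ if

$$\|u_{t,j}-u_{t,j-1}\|\le3\Gamma\sqrt{\epsilon_j}, \tag{6}$$

and $d_j=0$ otherwise. When (6) holds for all $j\le k$, shifting each such $Z_j$ by $d_j$ turns $(\omega,\omega^{(k)})$ into $(X_{t,k},Y_{t,k})$. When (6) also holds for $j=k+1\le k_*$, shifting $Z_{k+1}$ as well turns it into $(X_{t,k+1},Y_{t,k})$.

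In both cases Lemma 5 applies with $H\le C\Gamma^2/\epsilon_k$. So the shifted triple fails to be $k$-good with probability at most $e^{-\Gamma^4/4}$. A union bound over the $e^{C\Lambda^2}$ choices of $(\bar\chi,t,k)$ gives the following, with probability tending to one.

> **(G)** If (6) holds for $j\le k$, then $(a,X_{t,k},Y_{t,k})$ is $k$-good. If it also holds for $j=k+1\le k_*$, then so is $(a,X_{t,k+1},Y_{t,k})$.

Now take the $\bar\chi$ that approximates $\chi$. We claim that

$$u_t-u_{t,k}\in\mathcal R_{\epsilon_k}\qquad\text{for all }t\ge0\text{ and }k\le k_*. \tag{7}$$

The case $k=0$ was proved in Section 4.1. Assume the claim up to $k$. Then (6) holds for $j\le k$, so every $(a,X_{t,k},Y_{t,k})$ is $k$-good. Apply Lemma 2(a,b) at $X_{t,k}$ with $r=u_t-u_{t,k}$, and then Lemma 3. This gives

$$\|\nabla_\omega f(x;\theta_t)-\psi_x(Y_{t,k})\|\lesssim\sqrt{\epsilon_k}.$$

Summing with the coefficients, $\|u_t-u_{t,k+1}\|\lesssim\sqrt{\epsilon_k}$, so this norm is at most $\Gamma\sqrt{\epsilon_{k+1}}$.

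By Lemma 2(c) at the points $X_{t',k}$ and $Y_{t',k}$, both $u_t$ and $u_{t,k+1}$ have row seminorm $\lesssim\sqrt{\Gamma/(nL)}$ at scale $\epsilon_k$. Halving $\epsilon$ changes $\kappa$, and hence this seminorm, by a factor of at most two. This proves (7).

### 4.3 The kernel

Fix $t$ and write $X=X_{t,k_*}$. By (G) and (7), Lemma 3 applies to each consecutive pair in

$$\omega=X_{t,0},\ Y_{t,0},\ X_{t,1},\ Y_{t,1},\ \dots,\ X_{t,k_*}=X.$$

Thus every defect satisfies $|\mathsf Q(X)-\mathsf Q(\omega)|\lesssim\Gamma^{3/2}/\sqrt n$.

Compare both $X$ and $\omega$ with $\omega+u_t$ using Lemma 2(a). Their values of $h^\ell$ and of $g^\ell/\sqrt n$ differ by $\lesssim\sqrt{\Gamma/n}$. By (9) below, so do their values of $\dot T(\hat K^\ell)$. Subtracting the two instances of (3) and applying the discrete Gronwall inequality gives

$$|m^L(X)-m^L(\omega)|\lesssim\Gamma^{3/2}/\sqrt n .$$

The same bound therefore holds for $\psi_x\cdot\psi_{x'}=m^L+\mathsf H$.

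By (7) and Lemma 2(d), passing from $X$ to $\omega+u_t$ changes $\psi_x\cdot\psi_{x'}$ by at most

$$C\min(\sqrt{\epsilon_*},\epsilon_*\sqrt L)\le C\Gamma^{20}/\sqrt n .$$

Here we use the first term when $L\ge n$ and the second when $L<n$.

Finally, $\hat\Theta_t(x,x')=\hat K^L+\nabla_\omega f(x)\cdot\nabla_\omega f(x')$, evaluated at $\theta_t$. By Lemma 2(a), the changes of $\hat K^L$ and of the readout contribute $\lesssim n^{-1/2}$. This proves (4). Together with Theorem 1 it gives (5). ∎

## 5 Conclusion

ResNets with $\alpha=O(L^{-1/2})$ have a stable NTK once the width exceeds a power of $\log L$. This holds for ReLU, at all training times, and with the optimal exponent for approximation of the limiting kernel. We have not tracked the dependence on the sample size. Whether the remaining $\log L$ can be removed is left open.

## Appendix A. Auxiliary Estimates

### A.1 Standard facts

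We reveal the weights in the order $U,W^1,V^1,W^2,V^2,\dots$. Outside an event of probability $e^{-n}$, all of $\|W^\ell\|,\|V^\ell\|,\|a\|$ are at most $4\sqrt n$. We discard that event once and do not count it in the probabilities below.

For $Q\ge1$, each of the following holds outside an event of probability $e^{-Q}$.

- **Hanson–Wright** (Rudelson and Vershynin, 2013). For a standard Gaussian $z$, $|z^\top Sz-\operatorname{tr}S|\le C(\sqrt Q\|S\|_F+Q\|S\|)$.
- **Freedman** (1975). A martingale started at zero, with increments bounded by $b$ and total conditional variance at most $v$, stays within $C(\sqrt{vQ}+bQ)$ of zero. For conditionally Gaussian increments the bound is $C\sqrt{vQ}$.

Martingales are stopped when a previously established bound on their predictable coefficients first fails. We always have $Q\ge\Lambda$, and may multiply $Q$ by a constant. Unions over inputs and intervals of layers therefore affect only constants.

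The norm $[v]_s$ is nonincreasing in $s$, while $\sqrt s[v]_s$ is nondecreasing. If $\vartheta\ge[v]_s$, at most $s[v]_s^2/\vartheta^2$ entries exceed $\vartheta$ in absolute value. Separating the $s$ largest entries and using Cauchy–Schwarz gives, for $\|\Delta\|_\infty\le2$,

$$\sum_\nu|\Delta_\nu v_\nu w_\nu|\le(2s+\|\Delta\|_1)[v]_s[w]_s. \tag{8}$$

The activation satisfies $|\phi'(z)-\phi'(z')|\le|z-z'|+2\cdot\mathbf 1\{zz'\le0\}$. Two centered jointly Gaussian variables have opposite signs with probability equal to their angle divided by $\pi$. Hence, for such variables with $\|z\|_{L^2}\ge1/C$,

$$\mathbb E|\phi'(z)-\phi'(z')|\le C\|z-z'\|_{L^2}. \tag{9}$$

### A.2 Gaussian recursions

**Lemma 6.** *Let $I=(i,j]$ be an interval of layers, and let $y^\ell\in\mathbb R^n$ be known once layer $\ell$ is revealed.*

*(a) Suppose that, given $W^\ell$ and the earlier layers, $y^\ell-y^{\ell-1}\sim\mathcal N(0,\sigma_\ell^2I_n)$. Fix $\zeta\ge0$ and an integer $Q\ge n$ with $Q|I|\le CnL$. Outside an event of probability $e^{-Q}$, the conditions*

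$$\sigma_\ell\le\frac\alpha n\big(C\sqrt n\|y^{\ell-1}\|+\zeta_\ell\big),\qquad\sum_{\ell\in I}\zeta_\ell^2\le\zeta^2$$

*imply $\max_\ell\|y^\ell\|\le C(\|y^i\|+\alpha\sqrt Q\,\zeta/n)$.*

*(b) Let $Q\ge\Lambda$. Outside an event of probability $e^{-Q}$, for every $s$,*

$$[(W^\ell y^{\ell-1})_{\ell\in I}]_s\le C\sqrt{\Lambda+Q/s}\,\max_{\ell\in I}\|y^{\ell-1}\|.$$

*Also, for every $\vartheta>0$, at most $C(\vartheta n|I|+Q)$ entries satisfy $|(W^\ell y^{\ell-1})_\nu|<\vartheta\|y^{\ell-1}\|$.*

*Proof.* (a) Put $\Psi_\ell=\|y^\ell\|^2+\|y^i\|^2+\alpha^2Q\zeta^2/n^2$. The case $\Psi_i=0$ is trivial. We have $\|\chi_n^2\|_{L^Q}\le n+2Q$. Gaussian hypercontractivity gives $\|u+vZ\|_{L^Q}\le\sqrt{u^2+Qv^2}$ for scalars $u,v$ and a standard normal $Z$. Hence, conditionally on everything before $V^\ell$,

$$\|\Psi_\ell\|_{L^Q}\le\sqrt{\Psi_{\ell-1}^2+4Q\sigma_\ell^2\|y^{\ell-1}\|^2}+(n+2Q)\sigma_\ell^2\le\Psi_{\ell-1}+5Q\sigma_\ell^2 .$$

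So $(\Psi_\ell/\Psi_i)^Q\exp(-5Q^2\sum_{i<k\le\ell}\sigma_k^2/\Psi_{k-1})$ is a nonnegative supermartingale. It stays below $e^Q$ outside an event of probability $e^{-Q}$. Under the stated conditions, $Q\sum_k\sigma_k^2/\Psi_{k-1}\le C$, and therefore $\Psi_\ell\le C\Psi_i$.

(b) The vectors $W^\ell y^{\ell-1}/\|y^{\ell-1}\|$ are independent standard Gaussians, where a fixed unit vector is used if $y^{\ell-1}=0$. The first assertion is a union bound over at most $e^{s\Lambda}$ supports. The second is a binomial tail bound at dyadic values of $\vartheta\in[1/(nL),1]$. ∎

Part (a) gives $\|h^\ell\|\le C$. The projection of $h^\ell-h^0$ on the direction of $h^0$ is a martingale with conditionally Gaussian increments and total variance at most $C/n$. Thus $1/C\le\|h^\ell\|\le C$ for all $\ell$, outside an event of probability $e^{-n/C}$.

### A.3 Gate patterns

A *pattern* $D$ is a sequence of diagonal matrices $D^\ell$ with entries in $[-1,1]$. We also view it as a vector indexed by neurons. It is *adapted* if $D^\ell$ is known before $V^\ell$ is revealed. Put

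$$A^\ell=\frac\alpha nV^\ell D^\ell W^\ell,\qquad P_{i,j}(D)=(I_n+A^j)\cdots(I_n+A^{i+1}).$$

On $I=(i,j]$, define the forward signal $c(y,\xi)$ by

$$y^i=y,\qquad c^\ell=W^\ell y^{\ell-1},\qquad y^\ell=y^{\ell-1}+\frac\alpha nV^\ell(D^\ell c^\ell+\xi^\ell).$$

The backward signal is $b^\ell(p)=V^{\ell\top}P_{\ell,j}^\top p$. The two are related by $p\cdot y^j=p\cdot P_{i,j}y+\frac\alpha n\,b(p)\cdot\xi$.

Let primes refer to a second pattern $D'=D+\Delta$. The recursion for $D$ with source $\xi$ is the recursion for $D'$ with source $\xi-\Delta c$. Therefore

$$p\cdot(P'_{i,j}-P_{i,j})y+\frac\alpha n(b'(p)-b(p))\cdot\xi=\frac\alpha n\,b'(p)\cdot\Delta c(y,\xi). \tag{10}$$

**Lemma 7.** *Let $D$ be adapted, $1\le s\le n$, and $s\Lambda|I|\le CnL$. For any prescribed constant $C_1$, the following hold on all subintervals of $I$, outside an event of probability $e^{-C_1s\Lambda}$.*

*(a) $\|P\|\le C$, $[b(p)]_n\lesssim\|p\|$ and $[c(y,0)]_n\lesssim\|y\|$ for all $p,y$.*

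*(b) For a given adapted $D'$, $\|P'-P\|\lesssim\alpha\sqrt{1+\|\Delta\|_1/n}$.*

*(c) Suppose $\alpha\sqrt{s/n}\le1/\Gamma$. For all patterns $D'$ with $\|\Delta\|_1\lesssim s$, adapted or not, $[b'(p)]_s\le2[b(p)]_s$ for all $p$, and $\|P'-P\|\lesssim\alpha$.*

*Proof.* Apply Lemma 6(a) with $Q=\lceil C(n+s\Lambda)\rceil$ to two $1/2$-nets. The first consists of unit vectors $y$, with $\xi=0$. The second consists of unit vectors $\xi$ on each support of size $\max(s,\lfloor n/\Lambda\rfloor)$, with $y=0$. Both nets have at most $e^{Q/2}$ elements. By linearity, $\|P\|\le C$, and such sparse sources give $\max_\ell\|y^\ell\|\lesssim\alpha\|\xi\|/\sqrt n$.

The latter bound implies $|b(p)\cdot\xi|\lesssim\sqrt n\|p\|\|\xi\|$. Splitting $n$ coordinates into at most $2\Lambda$ groups proves the bound on $b$. Lemma 6(b) on the first net proves the bound on $c$. On a net of $s$-sparse sources, Lemma 6(b) with exponent $Cs\Lambda$ also gives

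$$[c(0,\xi)]_s\lesssim\alpha\|\xi\|/\sqrt n\qquad\text{for all }s\text{-sparse }\xi. \tag{11}$$

For (b), start both recursions from a unit vector of the first net. Their difference satisfies Lemma 6(a) with $\zeta_\ell=\|\Delta^\ell c^\ell\|$. By (8), $\sum\zeta_\ell^2\lesssim n+\|\Delta\|_1$. A union bound over dyadic $\zeta\in[1,(nL)^2]$ finishes the proof.

For (c), set $y=0$ in (10) and maximize over $s$-sparse unit vectors $\xi$. By (8) and (11),

$$[b'(p)-b(p)]_s\lesssim\alpha\sqrt{s/n}\,[b'(p)]_s .$$

The full coefficient is at most $1/2$, which gives the first claim. Setting $\xi=0$ in (10) and using $[v]_s\le\sqrt{n/s}\,[v]_n$ gives the second. ∎

With $s=\lfloor n/\Lambda\rfloor$, parts (a) and (b) apply to the whole network, with failure probability $e^{-n}$.

The Jacobian has the form $\mathcal J^\ell=\sum_{i\le\ell}P_{i,\ell}B^i$, where

$$B^0\dot\omega=\frac{\dot Ux}{\sqrt d},\qquad B^i\dot\omega=\frac\alpha{\sqrt n}\big(\dot V^i\phi(g^i)+V^iD^i\dot W^ih^{i-1}\big). \tag{12}$$

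The $B^i$ act on orthogonal blocks, and $\sum_i\|B^i\dot\omega\|\le C\|\dot\omega\|$. Hence $\|\mathcal J^\ell\|\le C$.

From now on, $D=\phi'(g)$ is the true pattern at $\omega$. For any pattern $D'$, let $\mathcal J^\ell[D']$ be the same expression with only the gates replaced. Decompose $P'B'-PB=(P'-P)B'+P(B'-B)$, and bound the second part using (8) and Lemma 7(a). This gives

$$\|\mathcal J^\ell[D']-\mathcal J^\ell\|\lesssim\max_{i\le j}\|P'_{i,j}-P_{i,j}\|+\alpha\sqrt{1+\|\Delta\|_1/n}. \tag{13}$$

Define $(G\dot\omega)^i=W^i\mathcal J^{i-1}\dot\omega+\sqrt n\,\dot W^ih^{i-1}$. By (12) and Lemma 7(a), $[G\dot\omega]_n\lesssim\|\dot\omega\|$. The argument for (10), on the interval $(0,\ell]$, gives the exact formula

$$p\cdot(\mathcal J^\ell[D']-\mathcal J^\ell)\dot\omega=\frac\alpha n\,b'(p)\cdot\Delta G\dot\omega. \tag{14}$$

### A.4 Restarted forward passes

Let $F_\ell(h)=h+\frac\alpha nV^\ell\phi(W^\ell h)$ and $\rho=(nL)^{-3}$. Fix a $\rho$-net of the ball of radius $\Lambda$ in $\mathbb R^n$, with at most $e^{Cn\Lambda}$ points. For a net point $v$, the *restart* at depth $i$ is $h^{i,v,\ell}=F_\ell\circ\dots\circ F_{i+1}(v)$. Its gates are adapted.

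**Lemma 8.** *Outside an event of probability $e^{-n}$, the following holds. Let $I=(i,j]$ have $|I|\le1+L/\Lambda$. Let $\tilde h^\ell=F_\ell(\tilde h^{\ell-1})+z^\ell$ be any sequence in the ball, and let $v$ be any net point. Then $y^\ell=\tilde h^\ell-h^{i,v,\ell}$ satisfies*

$$\max_{i\le\ell<j}\|y^\ell\|+[(W^\ell y^{\ell-1})_{\ell\in I}]_n\lesssim\|\tilde h^i-v\|+\sum_{i<\ell<j}\|z^\ell\|+L\rho .$$

*Proof.* For net points $w,w'$, apply both parts of Lemma 6, with $Q=\lceil Cn\Lambda\rceil$, to $h^{k,w,\ell}-h^{k-1,w',\ell}$ for $k\le\ell<j$. For this difference, both quantities on the left are $\lesssim\|w-F_k(w')\|$. A union bound makes this simultaneous over all choices.

Let $v_i=v$, and let $v_k$ be a net point nearest to $\tilde h^k$ for $k>i$. Then

$$y^\ell=(\tilde h^\ell-v_\ell)+\sum_{i<k\le\ell}\big(h^{k,v_k,\ell}-h^{k-1,v_{k-1},\ell}\big).$$

Moreover, $\|v_k-F_k(v_{k-1})\|\le\rho+\|z^k\|+C\|\tilde h^{k-1}-v_{k-1}\|$. The terms $\tilde h^\ell-v_\ell$ contribute at most $C(\|\tilde h^i-v\|+L\rho)$. The triangle inequality completes the proof. ∎

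## Appendix B. Proof for Lemma 2

The assertions at $\omega$ itself follow from Appendix A. None of the exceptional events below depends on $r$.

Fix an input, and let tildes refer to $\omega+r$. Put

$$\beta=\Gamma^2\sqrt{\epsilon/n}\le\epsilon\Gamma^{-8},\qquad D'=\phi'(\tilde g),\qquad\Delta=D'-D,\qquad p=a/\sqrt n .$$

Primed propagators and signals use the gates $D'$ and the unperturbed weights. We assume provisionally that

$$\max_\ell\|\tilde h^\ell-h^\ell\|\le\beta. \tag{15}$$

This assumption is removed in Section B.4. Under it, $\tilde h^\ell=F_\ell(\tilde h^{\ell-1})+z^\ell$ with $\|z^\ell\|\le C\alpha\|r^\ell\|/\sqrt n$, where $r^\ell$ is the part of $r$ in block $\ell$. Thus $\sum_\ell\|z^\ell\|\le C\beta/\Gamma\le\beta$.

### B.1 Counting gate changes

Cover the layers by at most $\Lambda+1$ intervals $(i,j]$ allowed in Lemma 8. On each, compare both $h$ and $\tilde h$ with the restart nearest to $h^i$. This gives $[(W^\ell(\tilde h^{\ell-1}-h^{\ell-1}))_\ell]_n\lesssim\beta$. The perturbations of the $W^\ell$ add a vector of Euclidean norm at most $C\|r\|$ to the preactivations. Hence $[\tilde g-g]_n\lesssim\beta$.

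Put $\vartheta=\epsilon\Gamma^{-5}$ and $s=\lceil\vartheta nL\rceil\ge\Gamma^{35}/\epsilon$. The number of neurons with $|\tilde g_\nu-g_\nu|>\vartheta$ is $\lesssim n\beta^2/\vartheta^2=\Gamma^{14}/\epsilon$. Every other neuron has $|\Delta_\nu|\le\vartheta+2\cdot\mathbf 1\{|g_\nu|\le\vartheta\}$. By Lemma 6(b) with $Q=2q$,

$$\|\Delta\|_1\le Cs. \tag{16}$$

In the next two subsections we prove

$$\max_{i\le j}\|P'_{i,j}\|\lesssim1,\qquad[b'(p)]_{n\kappa}\lesssim1,\qquad\|(\mathcal J^L[D']-\mathcal J^L)^\top p\|\lesssim\sqrt\epsilon/\Gamma. \tag{17}$$

### B.2 The case $\epsilon L\le\Gamma^4$

Here $s\le2n/\Gamma$ and $\alpha\sqrt{s/n}\le C\sqrt\epsilon\,\Gamma^{-5/2}$. Lemma 7(c) applies to the whole network and gives the first bound in (17).

Let $S$ be a linear map determined by $\omega$, with $[Sv]_n\lesssim\|v\|$ for all $v\in\mathbb R^n$. Any $s$ of its rows form a matrix of norm $\lesssim\sqrt n$. Since $a$ is independent of $\omega$, its projection on the span of these rows has norm at most $C\sqrt{s\Lambda}$. This holds for all choices of rows, outside an event of probability $e^{-s\Lambda}$. Therefore $[Sp]_s\lesssim1$.

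Apply this to the maps $b(\cdot)$ and $G_x\mathcal J_{x'}^{L\top}$. With Lemma 7(c), we obtain $[b'(p)]_s\lesssim1$ and $[G_x\psi_{x'}]_s\lesssim1$. The first of these gives the second bound in (17). Equations (8) and (14) now give

$$\|(\mathcal J^L[D']-\mathcal J^L)^\top p\|\lesssim\frac{\alpha s}n\sqrt{\frac ns}\lesssim\frac{\sqrt\epsilon}{\Gamma},$$

and also

$$\big|p\cdot(\mathcal J_x^L[D']-\mathcal J_x^L)\psi_{x'}\big|\lesssim\frac{\alpha s}n\lesssim\frac{\epsilon\sqrt L}{\Gamma^5}. \tag{18}$$

### B.3 The case $\epsilon L>\Gamma^4$

In this case

$$\Gamma\le\kappa\le L/2,\qquad\alpha\kappa\le C\sqrt\epsilon/\Gamma,\qquad\beta L\le\kappa^2,\qquad\Gamma/\sqrt{nL}\le\kappa/L .$$

We use Lemma 7 with sparsity parameter $n$, simultaneously on all intervals of length at most $2L/\Lambda$ and for all pairs of patterns coming from restarts or from $D$. There are only $e^{Cn\Lambda}$ choices.

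We also apply Lemma 6(b) to every restart, with the following consequence. Suppose that a restart has norm at least $1/C$ along $I$, and that a vector $g'$ differs from its preactivations $g^I$ by more than $\vartheta'$ in at most $Cn$ entries. Then

$$\|\phi'(g')-\phi'(g^I)\|_1\lesssim n(1+\vartheta'|I|). \tag{19}$$

**Partitioning the layers.** Call a neuron *exceptional* if its entry of $\operatorname{rows}(r)$ exceeds $\kappa/L$. Let $E_\ell$ count these neurons in layer $\ell$. By admissibility, $\sum_\ell E_\ell\le n\kappa$. Give layer $\ell$ the mass

$$\mu_\ell=\frac14\Big(\frac1L+\frac{\|z^\ell\|}\beta+\frac{E_\ell}{n\kappa}\Big).$$

The total mass is less than one. A *level-$k$ cell* consists of the layers $\ell$ for which $\sum_{i<\ell}\mu_i$ lies in a given half-open dyadic interval of length $2^{-k}$.

These partitions are nested and have at most $2^k$ cells. Without its last layer, a cell has mass less than $2^{-k}$. We use the levels $k_0\le k\le k_1$, where $2^{k_0}\in[4\Lambda,8\Lambda)$ and $2^{k_1}\in[\kappa,2\kappa)$. Their cells satisfy $|I|\le1+4L2^{-k}\le5L2^{-k}$, so Lemmas 7 and 8 apply to them.

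On each cell $I=(i,j]$, restart at the net point nearest to $\tilde h^i$. Let $g^I$ be the preactivations of this restart. Concatenating the gates over the level-$k$ cells defines a pattern $D^{(k)}$. By Lemma 8, the restart has norm at least $1/C$, and

$$[(W^\ell\tilde h^{\ell-1})_{\ell\in I}-g^I]_n\lesssim\beta2^{-k}. \tag{20}$$

**Comparing consecutive patterns.** Consider the list $D,D^{(k_0)},\dots,D^{(k_1)},D'$. The propagator bounds below hold on every subinterval of the cell concerned.

1. On a level-$k_0$ cell, (19), (20) and Section B.1 show that $D$ and $D^{(k_0)}$ differ by $\lesssim n(1+\beta L)\lesssim n\kappa^2$ in $\ell_1$. By Lemma 7(b), their propagators differ by $\lesssim\alpha\kappa$.
2. On a level-$(k+1)$ cell, $D^{(k)}$ and $D^{(k+1)}$ differ by $\lesssim n(1+\beta L4^{-k})\lesssim n\kappa^24^{-k}$. Their propagators differ by $\lesssim\alpha\kappa2^{-k}$.
3. A level-$k_1$ cell contains at most $5n$ exceptional neurons. Apart from these and at most $n$ others, $|\tilde g_\nu-g^I_\nu|\lesssim\beta/\kappa+\kappa/L\lesssim\kappa/L$. By (19), $D'$ and $D^{(k_1)}$ differ by $\lesssim n$ on the cell. By Lemma 7(c), their propagators differ by $\lesssim\alpha$.

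For each consecutive pair, the sum of these errors over the cells is at most some $\varsigma\lesssim\alpha\kappa\lesssim\sqrt\epsilon/\Gamma$.

Let $\Pi(\cdot)=\max_{i\le j}\|P_{i,j}(\cdot)\|\ge1$. Telescoping over cells shows that consecutive patterns $D_1,D_2$ satisfy

$$\max_{i\le j}\|P_{i,j}(D_1)-P_{i,j}(D_2)\|\le\varsigma\,\Pi(D_1)\Pi(D_2).$$

In particular, $|1/\Pi(D_1)-1/\Pi(D_2)|\le\varsigma$. The list has $O(\Lambda)$ members and $\Pi(D)\le C$, so $\Pi\le2\Pi(D)$ throughout the list. Summing gives $\max\|P'_{i,j}-P_{i,j}\|\lesssim\sqrt\epsilon/\Gamma$. With (13) and (16), this proves the first and third bounds in (17).

On a finest cell $I=(i,j]$, the signal $b'(p)$ is the local backward signal of $P_{j,L}'^\top p$. Lemma 7(a,c) gives $[b'(p)|_I]_n\lesssim1$. For any set $S$ of $n\kappa$ neurons, (8) then gives

$$\sum_{\nu\in S}b'_\nu(p)^2\lesssim\sum_I\big(n+|S\cap(I\times[n])|\big)\le3n\kappa .$$

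This is the second bound in (17).

### B.4 Restoring the perturbed weights

The matrices $\tilde A^\ell$ and $A'^\ell$ have the same gates, so $\sum_\ell\|\tilde A^\ell-A'^\ell\|\le C\|r\|/\sqrt n$. Telescoping and (17) give

$$\max\|\tilde P-P'\|\lesssim(\|r\|/\sqrt n)\max\|\tilde P\|.$$

It follows that $\max\|\tilde P\|\lesssim1$ and $\max\|\tilde P-P'\|\lesssim\|r\|/\sqrt n$. By (15), the blocks $B^i$ in (12) differ by at most $C\alpha\beta$. Therefore

$$\|\tilde{\mathcal J}^\ell\|\lesssim1,\qquad\|\tilde{\mathcal J}^\ell-\mathcal J^\ell[D']\|\lesssim\beta. \tag{21}$$

To remove (15), follow the segment $\omega+tr$ for $0\le t\le1$, noting that $tr\in\mathcal R_\epsilon$. As long as (15) holds, integrating (21) shows that the hidden states have moved by $\lesssim\|r\|/\sqrt n\le\beta/\Gamma$, and hence by at most $\beta/2$. By continuity, (15) holds on the whole segment. This proves (a).

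Part (b) follows from (17) and (21).

For (c), row $\nu$ of $\nabla_{W^\ell}f$ is $\frac\alpha{\sqrt n}D'^\ell_\nu\,\tilde b^\ell_\nu\,\tilde h^{\ell-1}$, where $\tilde b^\ell=\tilde V^{\ell\top}\tilde P_{\ell,L}^\top\tilde a/\sqrt n$. The bounds just proved give

$$\|\tilde b-b'(p)\|_\infty\lesssim\|r\|+\|\tilde a-a\|\le2\sqrt\Gamma .$$

Now (c) follows from (17).

For (d), part (b) gives the bound $C\sqrt\epsilon$, which suffices when $\epsilon L>\Gamma^4$. Otherwise, expand the difference of the inner products. The quadratic term is at most $\epsilon$. Each linear term is at most $\epsilon\sqrt L$, by (18) and (21). ∎

## Appendix C. Proofs for Lemma 3 and Theorem 1

### C.1 The trace recursion

Write $M=M^{\ell-1}$ and drop the index $\ell$ on weights and gates. From (12),

$$m^\ell-m^{\ell-1}=\frac\alpha{n^2}\operatorname{tr}\big(V(D_xWM+D_{x'}WM^\top)\big)+\frac{\alpha^2}{n^2}\operatorname{tr}(VSV^\top)+\frac{\alpha^2}n\phi(g_x)\cdot\phi(g_{x'}),$$

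where $S=D_x(WMW^\top/n+\hat K^{\ell-1}I_n)D_{x'}$. We have $\|M\|,\|S\|\le C$. The following estimates hold outside an event of probability $e^{-n/C}$.

The first term is conditionally centered Gaussian, with variance at most $C\alpha^2/n^2$. Its partial sums are therefore $O(n^{-1/2})$.

Hanson–Wright in $V$ gives $\operatorname{tr}(VSV^\top)=n\operatorname{tr}S+O(n^{3/2})$. Hanson–Wright in the rows $w_\nu$ of $W$, with a union over $2^n$ choices of signs, gives

$$\sum_\nu|w_\nu^\top Mw_\nu/n-m^{\ell-1}|\le C\sqrt n .$$

Substituting into (3), we obtain, uniformly in $\ell$,

$$\mathsf N^\ell=\frac{\alpha^2}n\sum_{i\le\ell}\sum_{\nu\le n}\Big(\phi'(g^i_{x,\nu})\phi'(g^i_{x',\nu})-\dot T(\hat K^{i-1})\Big)(m^{i-1}+\hat K^{i-1})+O(n^{-1/2}). \tag{22}$$

The double sum is a martingale when the rows of each $W^i$ are revealed one at a time.

### C.2 Proof for Lemma 3

Reveal the two networks together, and let $D'$ be the gates of $\omega'$. Both $D$ and $D'$ are adapted. Outside an event of probability $e^{-n}$,

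$$\|W^\ell-W'^\ell\|,\ \|V^\ell-V'^\ell\|\le C\epsilon\sqrt n,\qquad\|h^0-h'^0\|\le C\epsilon .$$

For vectors $\xi,\xi'$ known beforehand, $V^\ell\xi-V'^\ell\xi'$ is an isotropic Gaussian with variance $\|\xi-\xi'\|^2+2\epsilon^2\,\xi\cdot\xi'$. Lemma 6(a), with $Q=\lceil Cn\rceil$ and $\zeta_\ell=C\epsilon\sqrt n$, gives $\max_\ell\|h^\ell-h'^\ell\|\le C\epsilon$.

The same argument, on a net of unit vectors, compares the propagators of the two networks when both use the gates $D'$. With (12) it yields

$$\|\mathcal J^\ell(\omega')-\mathcal J^\ell[D']\|\le C\epsilon .$$

By (9) and Freedman's inequality, $\|D'-D\|_1\le C\epsilon nL$. Lemma 7(b) and (13) then give $\|\mathcal J^\ell[D']-\mathcal J^\ell\|\lesssim\alpha+\sqrt\epsilon$.

If $\epsilon L\ge1$, the Frobenius norm of this difference is $\lesssim\sqrt{n\epsilon}$, because it has $n$ rows. If $\epsilon L<1$, use (14) to write it as a sum of rank-one operators of norms at most $C\alpha|D'_\nu-D_\nu|$. Its nuclear norm is then at most $C\alpha\epsilon nL$. Its squared Frobenius norm is at most the product of the operator and nuclear norms, which is again $\lesssim n\epsilon$. Thus

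$$\|\mathcal J^\ell(\omega')-\mathcal J^\ell(\omega)\|\lesssim\alpha+\sqrt\epsilon,\qquad\|\mathcal J^\ell(\omega')-\mathcal J^\ell(\omega)\|_F\lesssim\sqrt{n\epsilon}. \tag{23}$$

The same bounds hold for $M^\ell$. In particular, $|m^\ell(\omega')-m^\ell(\omega)|\lesssim\sqrt\epsilon$.

Condition on the hidden weights, and recall that $q\le\min(n,\epsilon nL)$. Hanson–Wright in $a$ gives

$$\|\psi(\omega')-\psi(\omega)\|\lesssim\sqrt\epsilon+\sqrt{q/n}\,(\alpha+\sqrt\epsilon)\lesssim\sqrt\epsilon,$$

$$|\mathsf H(\omega')-\mathsf H(\omega)|\lesssim\sqrt{q\epsilon/n}+\frac qn(\alpha+\sqrt\epsilon)\lesssim\sqrt{q\epsilon/n}.$$

Finally, subtract the two martingales in (22). The increments of the difference are at most $C\alpha^2/n$. By (9) and (23), their conditional variances are $\lesssim\alpha^4\epsilon/n^2$. Freedman's inequality gives

$$|\mathsf N^\ell(\omega')-\mathsf N^\ell(\omega)|\lesssim\frac{\alpha^2}n\big(\sqrt{q\epsilon nL}+q\big)+n^{-1/2}\lesssim\sqrt{q\epsilon/n}.$$

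Since $q\epsilon=\Gamma^3$, the lemma follows. ∎

### C.3 Proof for Theorem 1

Use the concentration inequalities with $Q=\Lambda^2$. Equation (22) and Hanson–Wright show that all defects at initialization are $\lesssim n^{-1/2}$ in absolute value.

In the increment $\hat K^\ell-\hat K^{\ell-1}$, the terms linear in $V^\ell$ form a conditionally Gaussian martingale with total variance at most $C/n$. By Hanson–Wright, the quadratic term is $\frac{\alpha^2}n\phi(g_x^\ell)\cdot\phi(g_{x'}^\ell)$, up to an error $\lesssim\alpha^2n^{-1/2}$. Bernstein's inequality for the conditionally independent, subexponential summands gives

$$\Big|\frac1n\phi(g_x^\ell)\cdot\phi(g_{x'}^\ell)-T(\hat K^{\ell-1})\Big|\lesssim n^{-1/2}.$$

The map $T$ is Lipschitz on covariance matrices with diagonal in $[1/C,C]$. Indeed, it is Lipschitz in the two standard deviations, and its derivative in the correlation is their product times $\dot T$. Gronwall's inequality gives $\max_\ell|\hat K^\ell-K^\ell|\lesssim n^{-1/2}$.

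By (9), such $2\times2$ matrices satisfy

$$|\dot T(\Sigma)-\dot T(\Sigma')|\le C\|\Sigma^{1/2}-\Sigma'^{1/2}\|\le C\|\Sigma-\Sigma'\|^{1/2}.$$

The last bound improves to $C\|\Sigma-\Sigma'\|$ if $x=x'$, or if $\Sigma\succeq I_2/C$. For non-collinear inputs, the latter holds at every layer because $K^\ell\succeq K^0$.

Now compare (3) with the recursion for $\Theta^\ell-K^\ell$ given by (2), and apply Gronwall's inequality again. Since $\hat\Theta_0=\hat K^L+m^L+\mathsf H$, both upper bounds follow.

For the lower bound, take $x=x'$. The summands in (3) are nonnegative, so $m^L\ge m^0-|\mathsf N^L|\ge1/C$. Hence $\|M^L\|_F^2\ge n/C$, while $\|M^L\|\le C$. Given $\omega$,

$$\hat\Theta_0(x,x)=\hat K^L+a^\top M^La/n$$

is a constant plus a weighted sum of independent $\chi_1^2$ variables. Its variance is at least $1/(Cn)$, and the weights are at most $C/n$. By the Berry–Esseen theorem, it lies within $\upsilon/\sqrt n$ of $\Theta(x,x)$ with conditional probability at most $C(\upsilon+n^{-1/2})$. Choosing $\upsilon$ small in terms of $\delta$ completes the proof. ∎
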